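# Capacity of Gaussian Multihop Channels with Strong Interference Known Noncausally at the Source and Strictly Causally at the Relays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Gaussian relaying with additive interference that the source knows noncausally, in the limit of large interference power. In a line of $K$ hops with independent interferences, suppose each relay learns the interference on its outgoing hop strictly causally. We prove that the capacity is
$$\tfrac12\log\Big(1+\big(\textstyle\sum_{k}1/\mathrm{SNR}_k\big)^{-1}\Big)$$
for every $K$ and all signal-to-noise ratios. We also find, for all powers, the capacity of the physically degraded three-terminal relay channel with strictly causal state at the relay and feedback from the relay to the source. Finally, for two hops with both SNRs at least 9, we find the capacity when the relay does not observe the state. It is strictly smaller, so past samples of an i.i.d. interference are useful to a relay.

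## I. Introduction

A transmitter that knows an additive Gaussian interference in advance loses no rate to it [3], [4]. The same is true of the degraded Gaussian relay channel (RC) when both the source and the relay know it in advance [5]. Zaidi, Shamai, Piantanida and Vandendorpe [1], [2] asked for the capacity when only the source has this knowledge; see also [8]. They proposed *input description*, in which the source computes the relay's dirty-paper input and sends it a quantized copy.

They also identified the obstacle to a converse. The relay can learn past states by listening, and future states from the source. The exact result in [1] concerns a degenerate channel, in which the state does not affect the relay–destination link. In [2], networks that mix noncausal and strictly causal state knowledge are singled out as a challenging case.

For two hops, Song and Devroye [6] gave a lattice scheme within half a bit of the interference-free capacity. Bakanoglu et al. [7] studied interference that is itself a codeword. Strictly causal state is known to help in multiaccess channels, where it can be compressed for the receiver [9], [10]. To our knowledge, the capacity with strong interference on the relay's outgoing link has remained open even for two hops.

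This paper determines that capacity when the relay knows the past of the interference. Theorem 1 treats any number of hops. Theorem 2 treats the degraded RC with a direct link and relay-to-source feedback. In both cases the noise-to-signal ratios add, so digital relaying cannot prevent noise from accumulating.

The optimal scheme differs from both state description and input description. The source describes only the initial condition of a linear recursion. The relay then generates its inputs by driving that recursion with past states. The converse reduces the problem to a single-letter entropy inequality, which we prove from a matrix monotonicity property of Gaussian relative entropy.

For a two-hop relay that hears the state only through noise, as in [1], or not at all, our bounds give the strong-interference capacity within 0.085 bit. We do not determine the capacity of the general model of [1], which has a direct link and independent noises.

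## II. System Model and Definitions

Logarithms are natural unless bits are specified. Write $\mathsf C(x)=\frac12\log(1+x)$ and $h_0=\frac12\log 2\pi e$. The uniform message $W$, the states and the noises are mutually independent. States and noises are i.i.d. centered Gaussian sequences. Powers and noise variances are positive, and an input of power $P$ satisfies $\sum_{i=1}^n X_i^2\le nP$.

**The multihop channel.** Node $0$ is the source and node $K$ is the destination. On hop $k$, node $k-1$ sends $X^{(k)}$ and node $k$ receives
$$Y^{(k)}_i=X^{(k)}_i+S^{(k)}_i+Z^{(k)}_i .$$
The ratio of input power to noise variance is $\mathrm{SNR}_k$. The states $S^{(2)},\dots,S^{(K)}$ have variance $Q>0$. The variance of $S^{(1)}$ is arbitrary and may be zero. The source knows $W$ and all state sequences in advance. For $k\ge2$, the symbol $X^{(k)}_i$ is a function of $Y^{(k-1)}$ and $S^{(k)}$ up to time $i-1$.

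**The degraded RC.** Here
$$Y_{2,i}=X_{1,i}+S_i+Z_{2,i},\qquad Y_{3,i}=Y_{2,i}+X_{2,i}+Z_i .$$
The input powers are $P_1,P_2$. The variances of $S,Z_2,Z$ are $Q$, $N_2$ and $N_3-N_2>0$. The relay input $X_{2,i}$ is a function of $(Y_2^{i-1},S^{i-1})$. The source has feedback from the relay, so $X_{1,i}$ is a function of $(W,S^n,Y_2^{i-1})$.

In both models the destination sees only its channel output. The capacity $C(Q)$ is the supremum of the rates achievable with vanishing average error probability. We write $C_\infty=\lim_{Q\to\infty}C(Q)$.

## III. Capacity under Strong Interference

**Theorem 1.** *For the multihop channel with strictly causal state at the relays,*
$$C_\infty=\mathsf C\Bigg(\Big(\sum_{k=1}^K\frac1{\mathrm{SNR}_k}\Big)^{-1}\Bigg).\tag{1}$$
*This rate is achievable for every $Q$.*

**Theorem 2.** *For the degraded RC with strictly causal state at the relay and relay-to-source feedback,*
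$$C_\infty=\max_{0\le\rho<1}\mathsf C\Bigg(\Big(\frac{N_2}{(1-\rho^2)P_1}+\frac{N_3-N_2}{P_1+P_2+2\rho\sqrt{P_1P_2}}\Big)^{-1}\Bigg).\tag{2}$$
*This rate is achievable for every $Q$.*

*Remark 1.* Without interference, the degraded RC has capacity [11]
$$\max_\rho\min\Big\{\mathsf C\Big(\frac{(1-\rho^2)P_1}{N_2}\Big),\ \mathsf C\Big(\frac{P_1+P_2+2\rho\sqrt{P_1P_2}}{N_3}\Big)\Big\}.$$
For every $\rho<1$, the rate in (2) is strictly below both terms. It remains an upper bound if the feedback and the relay's state knowledge are removed. Thus sufficiently strong interference known only at the source always reduces the capacity of the degraded RC.

We prove the two theorems together, using the following parameters.

**Definition 1.** Given $a,N>0$ and $\Pi,N_0\ge0$ with $\Pi+aN_0>0$, let
$$\frac1x=\frac1a+\frac{N}{\Pi+aN_0},\qquad y=1+x,\qquad t=\frac xa\in(0,1),$$
$$A=\sqrt{(1+a)N_0},\qquad u_1=\frac{\sqrt\Pi}{x},\qquad u_2=\frac{A}{x+t},\qquad w=xu_1^2+yu_2^2 .$$

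Since $xu_1^2+(x+t)u_2^2=(\Pi+aN_0)/x=N/(1-t)$, we have
$$N+(1-t)^2u_2^2=(1-t)w.\tag{3}$$
A single hop corresponds to $N_0=0$, and the degraded RC to $N_0=N_2$.

## IV. Upper Bounds on the Capacity

### A. Relative entropy with a matrix parameter

Let $\Xi=(\Xi_1,\dots,\Xi_\ell)$ consist of arbitrarily dependent random vectors in $\mathbb R^n$ with finite second moments. Let $M=\mathrm{Gram}(\Xi)$ be the $\ell\times\ell$ matrix with entries $\mathbb E\langle\Xi_j,\Xi_k\rangle$. Matrices of this size act on the component index, and $\preceq$ is the positive semidefinite order.

For $0\preceq\Omega\preceq I$, let $D(\Omega)$ be the relative entropy of
$$\Omega^{1/2}\Xi+(I-\Omega)^{1/2}G$$
with respect to the standard Gaussian law. Here $G$ is standard Gaussian and independent of $\Xi$.

**Lemma 1.** *Fix $\epsilon\in(0,1)$ and let $F(\Omega)=D((1-\epsilon)\Omega)$. For arguments between $0$ and $I$, the following hold.*

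*(i) $F(0)=0$, and $F$ is nondecreasing and convex along positive semidefinite directions.*

*(ii) If $\Omega\preceq\Omega'$ and $H\succeq0$, then $F(\Omega+H)-F(\Omega)\le F(\Omega'+H)-F(\Omega')$.*

*(iii) If $\Omega_1\preceq\Lambda$ and $\Omega_1-\Omega_0\preceq\kappa(I-\Lambda)$ with $\kappa\ge0$, then*
$$F(\Omega_1)-F(\Omega_0)\le\kappa\,[F(I)-F(\Lambda)].$$

**Proof.** For $0\prec\Omega\prec I$, let $V$ be $\Xi$ plus independent Gaussian noise of covariance $\Omega^{-1}-I$. Let $\psi=\nabla\log p_V(V)$ be its score. Then
$$D(\Omega)=-h(V)-\tfrac n2\log\det\Omega+\tfrac12\operatorname{tr}\Omega(M-nI)+n\ell h_0 .$$
By the matrix de Bruijn identity [14], the gradient of $h(V)$ in the noise covariance is $\frac12\mathrm{Gram}(\psi)$. Also, $\mathbb E\langle V_j,\psi_k\rangle=-n\mathbf 1\{j=k\}$. The gradient of $D$ is therefore
$$\Gamma(\Omega)=\tfrac12\big[\Omega^{-1}\mathrm{Gram}(\psi)\Omega^{-1}-n\Omega^{-1}+M-nI\big]=\tfrac12\mathrm{Gram}(V+\Omega^{-1}\psi)\succeq0 .$$

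Suppose $0\prec\tilde\Omega\preceq\Omega$. Write $\tilde V=V+G'$, where $G'$ is independent Gaussian noise of covariance $\tilde\Omega^{-1}-\Omega^{-1}$. The standard score identities (cf. [15]) give
$$\mathbb E[\psi\mid\tilde V]=\tilde\psi,\qquad \mathbb E[G'\mid\tilde V]=-(\tilde\Omega^{-1}-\Omega^{-1})\tilde\psi .$$
Hence $\mathbb E[V+\Omega^{-1}\psi\mid\tilde V]=\tilde V+\tilde\Omega^{-1}\tilde\psi$, and so $\Gamma(\tilde\Omega)\preceq\Gamma(\Omega)$. This is a matrix-parameter form of the martingale property of Föllmer's drift; see [16].

For $0<\eta<1-\epsilon$, the function $\Omega\mapsto D(\eta I+(1-\epsilon-\eta)\Omega)$ thus has a positive semidefinite, nondecreasing gradient $\Gamma_\eta$ on the closed interval. Integration gives the inequalities in (i) and (ii) for this function.

For (iii), put $\Omega_\tau=(1-\tau)\Omega_0+\tau\Omega_1$ and $\Lambda_\tau=(1-\tau)I+\tau\Lambda$. Since $\Omega_\tau\preceq\Lambda_\tau$,
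$$\operatorname{tr}\Gamma_\eta(\Omega_\tau)(\Omega_1-\Omega_0)\le\kappa\operatorname{tr}\Gamma_\eta(\Omega_\tau)(I-\Lambda)\le\kappa\operatorname{tr}\Gamma_\eta(\Lambda_\tau)(I-\Lambda).$$
Integrate over $\tau\in[0,1]$. Finally let $\eta\to0$. The function $D$ is continuous on $0\preceq\Omega\prec I$, where the added noise is nondegenerate. ∎

We record how to remove $\epsilon$. For $\Lambda=\operatorname{diag}(1,\Lambda')$, let $D(\Lambda\,|\,\Xi_1)$ be $D(\Lambda')$ computed for the conditional law of $(\Xi_2,\dots,\Xi_\ell)$ given $\Xi_1$, and averaged over $\Xi_1$. Let $E_{11}=\operatorname{diag}(1,0,\dots,0)$. As $\epsilon\to0$,
$$F(\Omega)\to D(\Omega),\qquad F(\Lambda)-F(E_{11})\to D(\Lambda\,|\,\Xi_1).\tag{4}$$
By the chain rule, the second expression is a relative entropy conditioned on a noisy copy of $\Xi_1$. In both limits, data processing and convexity give the upper bound, and joint lower semicontinuity gives the lower bound.

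For a vector $k$ with $|k|\le1$, direct calculation gives
$$D(kk^T)=nh_0-h\big(k^T\Xi+\sqrt{1-|k|^2}\,G_1\big)+\tfrac12\operatorname{tr}kk^T(M-nI).\tag{5}$$

### B. A single-letter inequality

**Lemma 2.** *Use the parameters of Definition 1. Let $B$ be any random variable. Let $\xi,\zeta,S$ be real, with finite second moments, $\mathrm{Gram}(\xi,\zeta)\preceq I$, and $h(S,\zeta|\xi,B)$ finite. Let*
$$Y=S+\sqrt\Pi\,\xi+A\zeta+Z,$$
*where $Z\sim\mathcal N(0,N)$ is independent of $(B,\xi,\zeta,S)$. Define*
$$R_1=h(S|B)-h(Y|B),\qquad R_2=\mathsf C(a)+h(S,\zeta|\xi,B)-h(Y|\xi,B)-h_0 .$$
*Then $\min(R_1,R_2)\le\mathsf C(x)$.*

**Proof.** Put $\alpha=u_1\xi$, $\beta=u_2\zeta$ and $V=S+y(\alpha+\beta)$. Then
$$S=V-y(\alpha+\beta),\qquad Y=V-\alpha-(1-t)\beta+Z .$$
Let $\nu=yw/a$, and take $\Xi=(\xi,\zeta,V/\sqrt\nu)$ with $n=1$. If $\Xi$ were standard Gaussian, then by (3) the variances of $Y+\alpha$, $Y$ and $S$ would be
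$$L=\frac{(1+a)w}{a},\qquad L_Y=L+u_1^2,\qquad L_S=yL_Y .$$

Define matrices $\Omega_S,\Omega_Y,\Lambda$ by the following quadratic forms in $\Xi$:
$$\frac{(V-y(\alpha+\beta))^2}{L_S},\qquad\frac{(V-\alpha-(1-t)\beta)^2}{L_Y},\qquad\xi^2+\frac{(V-(1-t)\beta)^2}{L}.$$
All three lie between $0$ and $I$. Cauchy–Schwarz gives $\Omega_Y\preceq\Lambda$.

Let
$$\kappa=\frac{tL}{(1-t)L_Y},\qquad \Theta=\Omega_S-\Omega_Y+\kappa(I-\Lambda).$$
The quadratic forms of $L_Y(\Omega_S-\Omega_Y)$ and $L_Y\kappa(I-\Lambda)$ are, respectively,
$$-\frac xyV^2-2tV\beta+y(\alpha+\beta)^2-(\alpha+(1-t)\beta)^2,$$
$$\frac xyV^2+2tV\beta+\frac{tL}{1-t}\zeta^2-t(1-t)\beta^2 .$$
The terms containing $V$ cancel. The sum is
$$x\Big(\alpha+\beta+\frac\beta a\Big)^2+\frac{t(1+a)}a\Big(\frac{w}{1-t}-u_2^2\Big)\zeta^2 .$$
Since $w\ge u_2^2$, the matrix $\Theta$ is positive semidefinite. It involves only the coordinates $(\xi,\zeta)$.

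Apply Lemma 1(iii) and (4) to the law of $\Xi$ given each value of $B$:
$$D(\Omega_Y)-D(\Omega_S)\le\kappa\,[D(I|\xi)-D(\Lambda|\xi)].$$
Expand each term as in (5) and average over $B$. Using $L_S/L_Y=y$ and $L/\nu=(1+a)/y$, we obtain
$$[R_1-\mathsf C(x)]+\kappa\,[R_2-\mathsf C(x)]\le\tfrac12\operatorname{tr}\Theta(M-I)\le0 .\qquad∎$$

### C. Converse of Theorem 1

Consider one hop $Y_i=X_i+S_i+Z_i$, with power $P$ and noise variance $N$. Let $W'$ be independent of $S^n$. Let $U$ satisfy
$$I(U;S^n|W')\le n\mathsf C(a),\qquad X_i=f_i(U,S^{i-1}),$$
and let $Z^n$ be independent of $(U,W',S^n)$. We claim that
$$\frac1nI(W';Y^n)\le\mathsf C\Big(\big(\tfrac1a+\tfrac NP\big)^{-1}\Big)+\frac12\log\frac{(\sqrt Q+\sqrt P)^2+N}{Q}.\tag{6}$$

The last term bounds $[h(Y^n)-h(S^n)]/n$. It therefore suffices to bound
$$R_0=\tfrac1n\,[h(S^n|W')-h(Y^n|W')].$$
Let $B_i=(W',S^{i-1},Y_{i+1}^n)$. As in the Gel'fand–Pinsker converse [3], telescoping $h(S^i,Y_{i+1}^n|W')$ gives
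$$nR_0=\sum_i\,[h(S_i|B_i)-h(Y_i|B_i)].\tag{7}$$
The same telescoping conditioned on $U$ gives
$$\begin{aligned}nR_0&\le n\mathsf C(a)+h(S^n|U,W')-h(Y^n|U,W')\\&=n\mathsf C(a)+\sum_i\,[h(S_i|U,B_i)-h(Y_i|U,B_i)]\\&\le n\mathsf C(a)+\sum_i\,[h(S_i|X_i,B_i)-h(Y_i|X_i,B_i)].\end{aligned}\tag{8}$$
The last step uses two facts. First, $(U,B_i)$ determines $X_i$. Second, $Z_i$ is independent of $(U,B_i,S_i)$, so $I(U;Y_i|X_i,B_i)\le I(U;S_i|X_i,B_i)$. All entropies are finite, because $I(U;S^n|W')$ and all second moments are finite.

Choose the time index uniformly and include it in $B$. Apply Lemma 2 with $N_0=0$, $\Pi=P$, $\xi=X/\sqrt P$, and an independent standard Gaussian $\zeta$. Equations (7) and (8) say that $R_0=R_1$ and $R_0\le R_2$. This proves (6).

Now put $W_k=(W,S^{(k+1)},\dots,S^{(K)})$ and $c_k=I(W_k;Y^{(k)})/n$. Revealing $S^{(1)}$ gives $c_1\le\mathsf C(\mathrm{SNR}_1)$. For $k\ge2$, apply (6) with $W'=W_k$ and $U=Y^{(k-1)}$, noting that
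$$I(U;S^{(k)}|W_k)\le I(U;W_{k-1})=nc_{k-1}.$$
By induction, $c_K$ is at most the right side of (1) plus a term that vanishes as $Q\to\infty$, uniformly over codes. Fano's inequality completes the proof. ∎

### D. Converse of Theorem 2

Write $Y=Y_3$ and $\Delta=Y_2-S=X_1+Z_2$. Define $R_0$ and $B_i$ as above, with $W'=W$. Then (7) holds, and
$$\frac1nI(W;Y^n)\le R_0+\frac12\log\frac{(\sqrt Q+\sqrt{P_1}+\sqrt{P_2})^2+N_3}{Q}.$$

Since $X_{1,i}$ is a function of $(W,S^n,\Delta^{i-1})$, we have $h(S^n,\Delta^n|W)=h(S^n)+nh(Z_2)$. Telescoping $h(S^i,\Delta^i,Y_{i+1}^n|W)$ yields
$$\begin{aligned}nR_0+nh(Z_2)&=\sum_i\,[h(S_i,\Delta_i|\Delta^{i-1},B_i)-h(Y_i|\Delta^{i-1},B_i)]\\&\le\sum_i\,[h(S_i,\Delta_i|X_{2,i},B_i)-h(Y_i|X_{2,i},B_i)].\end{aligned}\tag{9}$$
The inequality is again data processing. The pair $(\Delta^{i-1},B_i)$ determines $X_{2,i}$, and $Z_i$ is independent of $(\Delta^i,B_i,S_i)$.

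Choose the time index uniformly and include it in $B$. Put $\hat P_2=\mathbb EX_2^2$ and $\xi=X_2/\hat P_2^{1/2}$, with $\xi=0$ if $\hat P_2=0$. Let $k=\mathbb E[X_1\xi]$. By increasing $P_1$ by an arbitrarily small amount, we may assume $k^2<P_1$. Set
$$a=\frac{P_1-k^2}{N_2},\quad N_0=N_2,\quad N=N_3-N_2,\quad\Pi=\big(k+\hat P_2^{1/2}\big)^2,\quad\zeta=\frac{\Delta-k\xi}{A}.$$
Then $\mathrm{Gram}(\xi,\zeta)\preceq I$. After changing the sign of $\xi$ if necessary, $Y$ has the form in Lemma 2.

Equations (7) and (9) give $R_0=R_1$ and $R_0\le R_2$, so $R_0\le\mathsf C(x)$. With $\rho=|k|/\sqrt{P_1}$,
$$\Pi+aN_2\le P_1+P_2+2\rho\sqrt{P_1P_2}.$$
Hence $\mathsf C(x)$ is at most the right side of (2). Apply Fano's inequality and let $Q\to\infty$. ∎

## V. Lower Bounds on the Capacity

Transmission is organized in frames of $m$ blocks, each of length $n$. We first specify the Gaussian law that the blocks of a frame will follow.

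### A. The test channel

Use Definition 1, and set
$$r=\frac1{\sqrt{1+a}},\quad s=\sqrt{1-r^2},\quad u=\sqrt{u_1^2+u_2^2},\quad c=\frac{u_1}u,\quad g=\frac us .$$
Let $\xi_1,\zeta_1,\dots,\zeta_m,e_1,\dots,e_m$ be independent standard Gaussians. Take them independent of the states $S^m$ and of the noises $Z^m$, which have variance $N$. Define
$$\eta_b=\frac{u_1\xi_b+u_2\zeta_b}{u},\qquad\sigma_b=re_b-s\eta_b,\qquad\xi_{b+1}=se_b+r\eta_b .$$

The last two equations form an orthogonal transformation. By induction, $\sigma_1,\dots,\sigma_b,\xi_{b+1}$ are independent standard Gaussians. Inverting the transformation gives
$$\xi_{b+1}=\frac{\eta_b+s\sigma_b}{r},\qquad e_b=r\sigma_b+s\xi_{b+1}.\tag{10}$$
Given $(\xi_1,\zeta^m,\sigma^{b-1})$, the variable $\sigma_b$ has variance $r^2$. Therefore
$$I(\xi_1,\zeta^m;\sigma^m)=m\,\mathsf C(a).\tag{11}$$

With $\sigma_0=0$, define auxiliary variables and outputs by
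$$T_b=S_b-g(y\sigma_b-cr\sigma_{b-1}),\qquad Y_b=S_b+\sqrt\Pi\,\xi_b+A\zeta_b+Z_b .\tag{12}$$

**Lemma 3.** *For every $Q>0$,*
$$I(T_b;Y^b,T^{b-1})-I(T_b;S^m,T^{b-1})\ \ge\ R^{[b]}:=\frac12\log\frac{y^2}{y+(cr)^{2b}x}.$$
*Moreover $R^{[b]}>0$, and $R^{[b]}\to\mathsf C(x)$ as $b\to\infty$.*

**Proof.** Put $e_0=s\xi_1$ and $Z'_b=Z_b-(1-t)u_2\zeta_b$. Using $u_1=gcs$ and (10),
$$Y_b-T_b=gyr\,e_b-gc\,e_{b-1}+Z'_b .$$
Let $\theta=1-r^2y=s^2(1-t)$. By (3), $\operatorname{Var}Z'_b=g^2\theta(y-c^2)$.

Define $O_0=0$ and $O_b=Y_b-T_b+crO_{b-1}$. Write $O_b=gyr\,e_b+O'_b$. Then
$$O'_1=-gcs\,\xi_1+Z'_1,\qquad O'_{b+1}=cr\,O'_b-gc\theta\,e_b+Z'_{b+1},$$
and the summands in each of these expressions are independent. Induction gives $\operatorname{Var}O'_b=g^2(\theta y+(cr)^{2b}x)$. Hence
$$\operatorname{Var}O_b=g^2\big(y+(cr)^{2b}x\big).$$

Since $(Y^b,T^{b-1})$ determines $T_b+O_b$, we have $h(T_b|Y^b,T^{b-1})\le h(O_b)$. On the other hand, $h(T_b|S^m,T^{b-1})=h_0+\log gy$. Subtracting proves the inequality. The remaining claims follow from $cr<1$ and $y^2=y+xy$. ∎

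### B. The code for one frame

Call a collection of $n$-sequences *typical* if its empirical second moments are close to those of the test channel. We use the standard Gaussian forms of the covering and packing lemmas (cf. [17]). For a nonsingular Gaussian law, an independent i.i.d. codeword for $T$ is jointly typical with a typical $V$-sequence with probability $e^{-n(I(T;V)+o(1))}$, as $n$ grows and the tolerances shrink. Linear maps preserve typicality up to a constant factor in the tolerance, since $m$ is fixed before $n\to\infty$. All linear formulas below are applied coordinatewise.

*Codebooks.* For block $b$, draw $e^{n(R^{[b]}-2\epsilon)}$ bins, each with $e^{n(I(T_b;S^m,T^{b-1})+\epsilon)}$ codewords i.i.d. from the law of $T_b$. Also draw $e^{n(I(\xi_1;\sigma^m)+\epsilon)}$ standard Gaussian *seed* codewords. Different frames and hops use independent codebooks.

*Source.* The message selects one bin in each block. For $b=1,\dots,m$, the source takes the first codeword $T_b$ in that bin that is typical with $(S^m,T^{b-1})$. It then takes a seed $\xi_1$ typical with $(S^m,T^m)$. These searches succeed with high probability by the covering lemma, since $I(\xi_1;S^m,T^m)=I(\xi_1;\sigma^m)$.

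Sections V-C and V-D arrange that the relay has the seed before the frame starts. When $A>0$, they also arrange that it obtains a jointly typical $\zeta_b$ in block $b$.

*Destination.* After block $b$, it looks for the unique codeword $T_b$ typical with $(Y^b,T^{b-1})$.

*Relay.* In block $b$ it sends $\xi_b$, scaled to its power. After the block it knows $Y_b-Z_b$, because it has learned $S_b$. It adds simulated noise and runs the destination's decoder to find $T_b$. It then obtains $\sigma_b$ from (12) and $\xi_{b+1}$ from (10).

*Errors.* It suffices to bound the probability of a first error, so we may analyze the system in which earlier decisions are replaced by the true values. The true codeword is typical with high probability.

Condition on the states, the selected indices and the selected codewords. The other codewords of block $b$ are then independent of the outputs. Each has its original law, except that those rejected in the search are conditioned on an event of probability at least $1/2$. This changes the packing bound by at most a factor of two. By Lemma 3, the total codebook rate is below $I(T_b;Y^b,T^{b-1})$, so both decoders succeed with high probability.

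The error probability averaged over codebooks is the same for every message. The rate tends to $\mathsf C(x)$ as $m\to\infty$ and $\epsilon\to0$. To meet the power constraints, design for slightly smaller powers and silence a node that would exceed its budget. The codebooks and the simulated noise can be fixed by averaging.

### C. Achievability of Theorem 1

On a hop with power $P$ and noise variance $N$, take $N_0=0$ and $\Pi=P$. Then $\zeta^m$ plays no role, and by (11) the seed costs $\mathsf C(a)$ per channel use. So a relay that can be supplied at any rate below $\mathsf C(a)$ can supply the next node at any rate below $\mathsf C(x)$, where
$$\frac1x=\frac1a+\frac NP .$$

The source encodes the hops in reverse order. The seed index for hop $k$ is the message for hop $k-1$, and it is independent of that hop's state, noise and codebooks. The first hop uses Costa's code [4]. A message crosses the $K$ hops in $K$ consecutive frames, and pipelining many messages makes this delay negligible. Iterating the displayed relation gives (1). ∎

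### D. Achievability of Theorem 2

Fix $\rho\in[0,1)$ and take
$$k=\rho\sqrt{P_1},\quad a=\frac{P_1-k^2}{N_2},\quad\Pi=(k+\sqrt{P_2})^2,\quad N_0=N_2,\quad N=N_3-N_2 .$$
In the test channel, let $\hat\zeta_b$ and $v_b$ be the conditional mean and variance of $\zeta_b$ given $(\sigma^m,\xi_1,\zeta^{b-1})$.

We first show that $(1+a)v_b\ge1$. Let $j_l=I(\zeta_1;\sigma^l|\xi_1)$, which is nondecreasing in $l$. Given $(\xi_1,\zeta^{b-1},\sigma^{b-1})$, the recursion restarts from the known value $\xi_b$. Hence $-\frac12\log v_b=j_{m-b+1}$, and (11) becomes
$$I(\xi_1;\sigma^m)+\sum_{l=1}^mj_l=m\,\mathsf C(a).\tag{13}$$
This holds for every $m$, so monotonicity forces $j_l\le\mathsf C(a)$ for every $l$. That is the claim.

In block $b$, the source sends
$$X_{1,b}=k\xi_b+A\hat\zeta_b+X'_b .$$
Here $X'_b$ is a word of an independent Gaussian codebook of power $A^2v_b-N_2\ge0$. It carries part of the next frame's seed index. After the block, the relay computes
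$$\zeta_b=\frac{Y_{2,b}-S_b-k\xi_b}{A}=\hat\zeta_b+\frac{X'_b+Z_{2,b}}{A}.$$
The source computes the same sequence from the feedback.

The last term is independent Gaussian noise of variance $v_b$. Thus $\zeta_b$ is jointly typical with the preceding sequences, and the destination's output has the form (12). The source power is $k^2+A^2-N_2=P_1$.

At the end of the frame the relay knows $\sigma^m$, and hence every $\hat\zeta_b$. It can therefore decode $X'_b$ from $X'_b+Z_{2,b}$ at any rate below $\mathsf C(a)-j_{m-b+1}$. By (13), these rates sum to exactly the seed rate $I(\xi_1;\sigma^m)$.

One extra source-to-relay block per frame covers the $\epsilon$-losses. Finitely many initial blocks deliver the first seed. Letting $m$ and the number of frames grow gives $\mathsf C(x)$, which is the expression in (2). ∎

*Remark 2.* The recursion (10) is that of Schalkwijk and Kailath [12], and $Y_b-T_b$ is a first-order moving average, as in the feedback problem of [13]. In the multihop scheme, however, no channel output is fed back. The recursion is driven by the quantization error $S_b-T_b$. It is unstable, and the source uses its knowledge of the future to choose an initial condition that keeps the relay within its power.

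## VI. Analysis of Some Special Cases

Consider two hops when the relay is *not* given the past states:
$$Y_2=X_1+\chi S+Z_2,\qquad Y_3=X_2+S+Z_3,\qquad X_{2,i}=f_i(Y_2^{i-1}).\tag{14}$$
The noises are independent, there is no feedback, and the source knows $S^n$. Write $a$ and $P$ for the two SNRs. The case $\chi=1$ is the nondegenerate parallel model of [1] without its direct component. The case $\chi=0$ is Model 2 of [6], with Gaussian interference. The limit $C_\infty$ exists because $C(Q)$ is nonincreasing: an independent part of the state can be revealed to all nodes.

**Corollary 1.** *For model (14), every real $\chi$ and all $a,P>0$,*
$$\mathsf C\Big(\frac{aP}{1+a+P}\Big)\le C_\infty\le\mathsf C\Big(\frac{aP}{a+P}\Big).\tag{15}$$
*The bounds differ by at most $\frac12\log_2\frac98<0.085$ bit.*

**Proof.** Normalize $Z_3$ to unit variance, and let $\delta=1/(1+a)$. The lower bound is the input-description scheme of [1]. The source quantizes the relay's dirty-paper input at rate $\mathsf C(a)$ and sends the index one block ahead with Costa's code. The relay's signal then has useful power $(1-\delta)P$ and quantization noise $\delta P$. The rate is $\mathsf C((1-\delta)P/(1+\delta P))$, which is the left side of (15).

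The upper bound is (6) with $U=X_1^n+Z_2^n$. The difference between the bounds is
$$\mathsf C\Big(\frac{aP}{(a+P)(1+a)(1+P)}\Big)\le\mathsf C(1/8),$$
by the arithmetic–geometric mean inequality. ∎

**Theorem 3.** *In model (14), let $\chi=0$ and $a,P\ge9$. Then $C_\infty$ equals the lower bound in (15). In this range, giving the relay the past states strictly increases $C_\infty$.*

**Proof.** We have $\delta\le1/10$. Put
$$\gamma=\sqrt{\delta(1-\delta)},\qquad\lambda=\frac{P\delta}{1+P\delta},\qquad\mu=\lambda+(1-\lambda)\delta,$$
$$\Omega_S=\begin{pmatrix}1-\delta&\gamma\\\gamma&\delta\end{pmatrix},\qquad\Omega_Y=\begin{pmatrix}(1-\lambda)^2\gamma^2/\mu&(1-\lambda)\gamma\\(1-\lambda)\gamma&\mu\end{pmatrix}.$$
We first show that every $F$ in Lemma 1 with $\ell=2$ satisfies
$$F(\Omega_Y)\le(1-\lambda)F(\Omega_S)+\lambda\,[F(I)-F(E_{11})].\tag{16}$$

*Step 1: reduction to one variable.* Let
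$$q=\frac{\delta+\mu}2,\quad\omega=\frac{1+\mu}2,\quad p=\frac{\gamma^2}q,\quad k_0=p+2\delta,\quad k_2=1-k_0,\quad J=\begin{pmatrix}p&\gamma\\\gamma&q\end{pmatrix}.$$
Substitution shows that $k_0\le k_2$ is equivalent to $P(1-7\delta)\ge2+4\delta$, which holds.

Put $J^+=J+k_2E_{11}$, $\Lambda=\operatorname{diag}(k_0,\omega)$ and $\Lambda^+=\operatorname{diag}(1,\omega)$. Since $2\delta(\omega-q)=\gamma^2$, we have $0\preceq J\preceq\Lambda$ and $J^+\preceq\Lambda^+$. Also,
$$J^+-\Omega_S=\operatorname{diag}(-\delta,\,q-\delta)\preceq\frac\lambda{1-\lambda}(I-\Lambda^+),$$
$$(1-\lambda)J+\lambda\Lambda=\Omega_Y+k_1E_{11},\qquad k_1=k_0-(1-\lambda)\Big(2\delta+\frac{(1-\lambda)\gamma^2}\mu\Big).$$
Here $k_1\ge0$, because it is a Schur complement of a positive semidefinite matrix.

Let $f(k)=F(kE_{11})$. Lemma 1 gives
$$\begin{aligned}F(\Omega_Y)+f(k_1)&\le F(\Omega_Y+k_1E_{11})\le(1-\lambda)F(J)+\lambda F(\Lambda),\\F(J)+f(k_2)&\le F(J^+),\\F(\Lambda)-f(k_0)&\le F(\Lambda^+)-F(E_{11}),\\(1-\lambda)[F(J^+)-F(\Omega_S)]&\le\lambda\,[F(I)-F(\Lambda^+)].\end{aligned}$$
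Together these prove (16), provided that
$$\lambda f(k_0)\le f(k_1)+(1-\lambda)f(k_2).\tag{17}$$

*Step 2: proof of (17).* The function $f$ is nonnegative, nondecreasing and convex. For $\lambda\le1/2$, (17) follows from $k_0\le k_2$.

For $\lambda>1/2$, it suffices that $\lambda k_0\le(2\lambda-1)k_1+(1-\lambda)k_2$. This is equivalent to
$$1-4\delta-2p\ \ge\ (2\lambda-1)\Big(2\delta+\frac{(1-\lambda)\gamma^2}{\mu}\Big).$$
Since $1/p=1/(1-\delta)+\lambda/(2\delta)\ge1+5\lambda$, the left side is at least $0.6-2/(1+5\lambda)$. Since $\mu\ge\lambda$ and $(2\lambda-1)(1-\lambda)/\lambda\le3-2\sqrt2$, the right side is at most $0.2(2\lambda-1)+0.018$. The first bound is concave in $\lambda$ and exceeds the second, which is linear, at $\lambda=1/2$ and at $\lambda=1$. This proves (17).

*Step 3: the converse.* Set
$$L_S=\frac{(1+P)^2}{P(1-\delta)},\qquad L_Y=L_S\,\frac{1+P\delta}{1+P}.$$
Take $\Xi_1=-X_2^n/\sqrt P$, and define $\Xi_2$ by $S^n=\sqrt{L_S}\,(\sqrt{1-\delta}\,\Xi_1+\sqrt\delta\,\Xi_2)$. Then
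$$Y_3^n=\frac{\Xi_1}{\sqrt P}+\sqrt{\delta L_S}\,\Xi_2+Z_3^n .$$
The matrices $\Omega_S$ and $\Omega_Y$ correspond in (5) to $S^n/\sqrt{L_S}$ and $Y_3^n/\sqrt{L_Y}$.

Apply (16) and (4) conditionally on $W$. The matrix $(1-\lambda)\Omega_S+\lambda(I-E_{11})-\Omega_Y$ equals $\lambda(1-\lambda)(1-\delta)E_{11}/\mu$. The quadratic terms are therefore nonpositive by the power constraint, and we obtain
$$h(S^n)-h(Y_3^n|W)\le\frac n2\log\frac{1+P}{1+P\delta}+\lambda\,\big[I(X_2^n;S^n|W)-n\mathsf C(a)\big].$$
For $\chi=0$, we have $I(X_2^n;S^n|W)\le I(X_1^n;Y_2^n)\le n\mathsf C(a)$. Bound $h(Y_3^n)-h(S^n)$ as in (6), apply Fano's inequality, and let $Q\to\infty$. The strict increase then follows from Theorem 1. ∎

## VII. Numerical Examples and Discussion

The table gives rates in bits for two hops of equal SNR. The two earlier schemes are evaluated without time sharing and do not use past states.

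| SNR | Lattice scheme [6] | Input description [1] | Theorem 1 | No interference |
|---|---|---|---|---|
| 0.1 | 0 | 0.006 | 0.035 | 0.069 |
| 1 | 0 | 0.208 | 0.292 | 0.500 |
| 10 | 1.230 | 1.263 | 1.292 | 1.730 |

At SNR 10, the values 1.263 and 1.292 are both exact strong-interference capacities, without and with past states at the relay. For $K$ equal hops, Theorem 1 gives $\mathsf C(\mathrm{SNR}/K)$. This tends to zero as $K$ grows, whereas the interference-free capacity stays at $\mathsf C(\mathrm{SNR})$.

Three questions remain open: the exact capacity at finite $Q$, the exact capacity of (14) outside the range of Theorem 3, and the capacity of the three-terminal channel without feedback.
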